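\documentclass[11pt]{scrartcl}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of a stability condition for a musculoskeletal system
with routing points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kosugi, Kino, Goto and Matsutani studied a damped link driven by two muscles
that bend at routing points and carry constant, balanced, positive tensions.
We give a short proof of their theorem that, under their geometric hypotheses,
a target angle lying in each of five explicit intervals is asymptotically
stable. Each straight segment of a muscle is written in polar form, and one
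identity then yields all the signs that are needed, with no division into
cases. The original statement prints a union where its proof requires an
intersection. An explicit example shows that the version with the union is
false.
\end{abstract}

\tableofcontents

\section{Introduction}

A limb can sometimes be positioned without sensory feedback, by applying
constant muscular tensions that balance at the desired posture. Whether the
limb settles there depends on where the muscles are attached. For a planar arm
with two links and six straight muscles, Kino et al.\ examined this question
numerically in \cite{KKMTN13} and gave a sufficient condition for convergence
in \cite{KOMT17}. See \cite{OKTM20} for geometric conditions on that arm, and
\cite{OKTK23,KFTOK25} for other systems with several joints.

In 2019, Kosugi et al.\ \cite{KKGM19} treated a model of a finger, in which
one link is driven by two bent muscles. Muscle $i$ consists of two straight
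segments meeting at a routing point. This point stays at distance $\ell_i>0$
from the joint and turns through half of the joint angle $\theta$. The segments
have lengths
\begin{equation}\label{eq:q}
q_{ij}(\theta)=\left\{\left(a_{ij}-\ell_i\sin\frac{\theta}{2}\right)^2
+\left(c_{ij}-\ell_i\cos\frac{\theta}{2}\right)^2\right\}^{1/2},
\qquad i,j=1,2,
\end{equation}
where $a_{ij}\in\RR$ and $c_{ij}>0$ locate the attachment points. (The constant
$b_{ij}$ of \cite[(3.1)]{KKGM19} is $-\ell_i$.) Put $q_i:=q_{i1}+q_{i2}$, and
let a prime denote $d/d\theta$. The tensions that balance at a target angle
$\theta_d$ are $F_1=kq_2'(\theta_d)$ and $F_2=-kq_1'(\theta_d)$, and the motion
obeys
\begin{equation}\label{eq:ode}
I\ddot\theta+\mu\dot\theta+P'(\theta)=0,\qquad
P(\theta):=\sum_{i=1}^2F_i\bigl(q_i(\theta)-q_i(\theta_d)\bigr).
\end{equation}
Throughout, the moment of inertia $I$, the viscosity $\mu$ and the gain $k$ are
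positive constants, as in \cite[Sections 3 and 4]{KKGM19}. Since
$P'(\theta_d)=0$, the target is an equilibrium.

Our purpose is to simplify the proof of \cite[Theorem 3.3]{KKGM19}, which gives
a sufficient condition for this equilibrium to be asymptotically stable. We
keep from that paper the reduction to the signs of $q_{ij}'$ and $q_{ij}''$.
The original proof, the only one known to us, finds the sign of $q_{ij}'$ in a
separate proposition. For $q_{ij}''$ it differentiates the square root
\eqref{eq:q} twice, solves a quadratic inequality, sorts the roots, and proves
one lemma for each muscle, each with two cases. We instead view every segment
from its endpoint nearer to the joint. The other endpoint then moves uniformly
on a circle, and the polar form of this motion displays both signs at once.
Differentiating a complex position equation in polar form is a standard
technique in the kinematics of linkages, usually credited to Raven \cite{R58}.
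Our contribution is its use here, with this choice of origin, together with an
example showing that a union sign in the original statement must be corrected
to an intersection.

Section \ref{sec:pre} recalls the linearization principle. The theorem is
stated in Section \ref{sec:cond} and proved in Section \ref{sec:proof}.
Section \ref{sec:ex}, which the proof does not use, works out a stable and an
unstable example.

\section{Preliminaries}\label{sec:pre}

The only result we quote is Lyapunov's linearization principle.

\begin{prop}[Theorem 4.7 and Corollary 4.3 in \cite{K02}]\label{prop:lin}
Let $g$ be a $C^1$ vector field near $x_0\in\RR^n$ with $g(x_0)=0$. If every
eigenvalue of $Dg(x_0)$ has negative real part, then $x_0$ is a locally
exponentially stable, hence asymptotically stable, equilibrium of
$\dot x=g(x)$. If some eigenvalue has positive real part, then $x_0$ is
unstable.
\end{prop}

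Suppose that the $q_{ij}$ are smooth near $\theta_d$, and regard \eqref{eq:ode}
as a system for $(\theta,\dot\theta)$. Its eigenvalues at $(\theta_d,0)$ are
the roots of $I\lambda^2+\mu\lambda+P''(\theta_d)$, where
\begin{equation}\label{eq:P2}
P''(\theta_d)=k\bigl(q_2'q_1''-q_1'q_2''\bigr)(\theta_d).
\end{equation}
Thus $\theta_d$ is locally exponentially stable if \eqref{eq:P2} is positive,
and unstable if it is negative.

\section{Stability condition for the system with routing points}
\label{sec:cond}

Write $(a_{ij},c_{ij})=\rho_{ij}(\cos\al_{ij},\sin\al_{ij})$ with $\rho_{ij}>0$
and $\al_{ij}\in(0,\pi)$. The joint angle ranges over $(-\theta_0,\pi)$. The
hypotheses (3.4), (3.5) and (3.7) of \cite{KKGM19} are that, for $i,j=1,2$,
\begin{equation}\label{eq:hyp}
\rho_{ij}\neq\ell_i,\qquad a_{1j}>0>a_{2j},\qquad
0<\theta_0<\min\{2\al_{2j}-\pi,\ \pi/4\}.
\end{equation}
The endpoints of a segment lie at distances $\rho_{ij}$ and $\ell_i$ from the
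joint. Set
\[
m_{ij}:=\min\{\rho_{ij},\ell_i\},\qquad M_{ij}:=\max\{\rho_{ij},\ell_i\},\qquad
\ga_{ij}:=\sin^{-1}\frac{m_{ij}}{M_{ij}}\in\Bigl(0,\frac{\pi}{2}\Bigr),
\]
and define the (possibly empty) intervals
\begin{align*}
\Theta_0&:=\{\theta\mid -\theta_0<\theta<\pi-2\max\{\al_{11},\al_{12}\}\},\\
\Theta_{1j}&:=\{\theta\in(-\theta_0,\pi)\mid
2(\ga_{1j}-\al_{1j})<\theta<2(\pi-\ga_{1j}-\al_{1j})\},\\
\Theta_{2j}&:=\{\theta\mid -\theta_0<\theta<2(\pi-\ga_{2j}-\al_{2j})\}.
\end{align*}
These are the sets given by (3.8), (4.3) and (4.5) in \cite{KKGM19}, where
$\ga_{ij}$ is called $\ga_1$, $\ga_2$, $\ga_3$ or $\ga_4$ according to the
case. There, the definition of $\Theta_{2j}$ also requires
\begin{equation}\label{eq:side}
\ell_2<\min\{\rho_{2j},\,C_j\}\quad\text{or}\quad
\ell_2>\max\{\rho_{2j}^2/C_j,\,\rho_{2j}\},
\end{equation}
with $C_j:=\rho_{2j}\sin(\al_{2j}-\theta_0/2)$. We do not need to assume this.

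\begin{thm}[cf.\ Theorem 3.3 in \cite{KKGM19}]\label{thm:main}
Let $I,\mu,k>0$, and suppose \eqref{eq:hyp}. If
\[
\theta_d\in\Theta_0\cap\bigcap_{i,j=1,2}\Theta_{ij},
\]
then the equilibrium $\theta_d$ of \eqref{eq:ode} is asymptotically stable, and
indeed locally exponentially stable.
\end{thm}

\begin{rem}
The statement in \cite{KKGM19} is printed with
$\bigcup_{i,j}\Theta_{ij}\cap\Theta_0$. Its proof uses $q_{ij}''(\theta_d)>0$
for all four pairs $(i,j)$ simultaneously, so the intersection is evidently
intended. Section \ref{sec:unstable} shows that the statement with the union is
false, and that none of the four sets $\Theta_{ij}$ can be omitted from Theorem
\ref{thm:main}.
\end{rem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put $\phi_{ij}:=\theta/2+\al_{ij}$. One lemma serves for all four segments, so
we state it without subscripts.

\begin{lem}\label{lem:sign}
Suppose $\rho\neq\ell$. Then $q$ is smooth, $q'$ has the sign of $-\cos\phi$,
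and $q''>0$ whenever $\ga<\phi<\pi-\ga$.
\end{lem}

\begin{proof}
Consider the complex number
\[
z:=-\ii Me^{\ii\phi}-m=(M\sin\phi-m)-\ii M\cos\phi .
\]
Expanding \eqref{eq:q} gives $q^2=M^2+m^2-2Mm\sin\phi=|z|^2$. Since
$|z|\geq M-m>0$, we can write $z=qe^{\ii\beta}$ with $q$ and $\beta$ smooth and
real. Multiplying $2z'=\ii(z+m)$ by $e^{-\ii\beta}$, we obtain
$2q'+2\ii q\beta'=\ii q+\ii me^{-\ii\beta}$, that is,
\begin{equation}\label{eq:polar}
2q'=m\sin\beta,\qquad 2\beta'=1+\frac{m}{q}\cos\beta .
\end{equation}
Hence $q'$ has the sign of $\operatorname{Im}z=-M\cos\phi$. If
$\ga<\phi<\pi-\ga$, then $\operatorname{Re}z=M(\sin\phi-\sin\ga)>0$. So
$\cos\beta>0$, and \eqref{eq:polar} gives $\beta'>0$ and
$2q''=m\beta'\cos\beta>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
At $\theta=\theta_d$ we have
\[
\ga_{1j}<\phi_{1j}<\frac{\pi}{2}<\phi_{2j}<\pi-\ga_{2j},\qquad j=1,2.
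\]
From left to right, these four inequalities follow from
$\theta_d\in\Theta_{1j}$, from $\theta_d\in\Theta_0$, from
$\theta_d>-\theta_0>\pi-2\al_{2j}$, and from $\theta_d\in\Theta_{2j}$.
Applying Lemma \ref{lem:sign} and summing over $j$, we get $q_1'<0<q_2'$ and
$q_1'',q_2''>0$ at $\theta_d$. Therefore \eqref{eq:P2} is positive, and
Proposition \ref{prop:lin} completes the proof.
\end{proof}

\begin{rem}
In the complex plane of Lemma \ref{lem:sign}, the joint is at $-m$, the nearer
endpoint of the segment is at $0$, and the farther one is at $z$. The condition
$\cos\beta>0$ says that these three points form an angle greater than $\pi/2$
at the nearer endpoint.
\end{rem}

\begin{rem}
Linearizing also avoids a gap in the original energy argument. The energy has
derivative $-\mu\dot\theta^2$, which vanishes whenever $\dot\theta=0$, so the
strict inequality required in \cite[(2.5)]{KKGM19} does not hold. If a Lyapunov
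function is preferred to Proposition \ref{prop:lin}, the usual device of adding
a cross term provides one:
\[
V:=\tfrac12(I\dot\theta)^2
+\tfrac12\bigl(I\dot\theta+\mu(\theta-\theta_d)\bigr)^2+2IP(\theta),\qquad
\dot V=-I\mu\dot\theta^2-\mu(\theta-\theta_d)P'(\theta).
\]
Both $V$ and $-\dot V$ are positive definite near $(\theta_d,0)$ when
$P''(\theta_d)>0$.
\end{rem}

\section{Numerical examples}\label{sec:ex}

\subsection{A stable case}

For the parameters of \cite[Example 4.3]{KKGM19}, with a positive scale factor,
$\al_{1j}=\pi/4$ and $\al_{2j}=3\pi/4$. The ratios $m_{ij}/M_{ij}$ for
$ij=11,12,21,22$ are $1/(2\sqrt2)$, $1/2$, $1/4$, $1/2$, so every $\ga_{ij}$ is
at most $\pi/6$. With $\theta_0=\pi/6$, Theorem \ref{thm:main} applies to every
$\theta_d\in(-\pi/6,\pi/6)$.

\subsection{An unstable case}\label{sec:unstable}

Take $\ell_1=\ell_2=7$, $\theta_0=\pi/8$ and $\theta_d=0$. Choose any one of
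the four segments, call it exceptional, and give it $(|a|,c)=(8,1)$. Give the
three ordinary segments $(|a|,c)=(3,3)$, and fix the signs by
$a_{1j}>0>a_{2j}$.

Then $\rho_{ij}^2\in\{18,65\}$, $\al_{1j}\leq\pi/4$ and $\al_{2j}\geq3\pi/4$.
Thus \eqref{eq:hyp} holds and $0\in\Theta_0$. An ordinary segment has
$\al\in\{\pi/4,3\pi/4\}$ and $\sin^2\ga=18/49<1/2$, so $\ga<\pi/4$ and $0$
belongs to its set $\Theta_{ij}$. The ordinary segments of Muscle 2 also
satisfy \eqref{eq:side}, because $C_j>3$ gives
$\max\{18/C_j,\sqrt{18}\}<6<\ell_2$.

Differentiating the square of \eqref{eq:q} at $\theta=0$ gives $qq'=-a\ell/2$
and $qq''+(q')^2=c\ell/4$. This yields the following exact values.
\begin{center}
\begin{tabular}{|l|c|r|r|r|}\hline
Segment & $(|a|,c)$ & $q(0)$ & $|q'(0)|$ & $q''(0)$\\ \hline
ordinary & $(3,3)$ & $5$ & $2.1$ & $0.168$\\ \hline
exceptional & $(8,1)$ & $10$ & $2.8$ & $-0.609$\\ \hline
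\end{tabular}
\end{center}
So $(|q_i'(0)|,q_i''(0))$ equals $(4.2,\,0.336)$ for one muscle and
$(4.9,\,-0.441)$ for the other. Since $q_1'(0)<0<q_2'(0)$, formula
\eqref{eq:P2} gives, wherever the exceptional segment is placed,
\[
P''(0)=k\,(4.9\times0.336-4.2\times0.441)=-0.2058\,k<0 .
\]
By Proposition \ref{prop:lin}, the target is unstable, although it lies in
$\Theta_0$ and in three of the four sets $\Theta_{ij}$.

\end{document}
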